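# THE LIMIT OF PARTIALLY PARALLEL ANNEALING FOR THE SHERRINGTON–KIRKPATRICK SPIN GLASS

Claude

*Autonomous unpublished manuscript*

We determine what Trouvé's partially parallel Gibbs sampler converges to, under slow annealing, for the Gaussian Sherrington–Kirkpatrick model on $n$ sites with no external field. For every update probability in $(0,1)$, with probability tending to one, the configurations it selects asymptotically maximize the *smallest* local stability, up to $o(n)$ sites, rather than the sum of the stabilities. Their stabilities follow an explicit truncated Gaussian law. Their energy is $(\lambda_*+o(1))n^{3/2}$ with $\lambda_*\approx0.6296$, whereas the maximum is about $0.763\,n^{3/2}$. The proof rests on matching bounds for the barriers of this nonreversible chain. These are of order $n^{5/4}/\sqrt{\log n}$, and they also give the leading constant in the low temperature exponent of the mixing time. Throughout, the temperature goes to zero before $n\to\infty$.

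*Key words and phrases.* Simulated annealing, parallel algorithms, limiting support, spin glasses, gapped states, virtual energy.

## 1. Introduction.

A Gibbs sampler that updates one site at a time and is cooled slowly enough converges to the global maxima of its energy $H$. To make use of parallel hardware, Trouvé [15] proposed updating every site independently with a probability $\tau\in(0,1)$. He showed that the annealed chain still has a limit, and that the support of this limit does not depend on $\tau$. The problem is to identify this *limiting support*.

Ferrari, Frigessi and Schonmann [7] proved that it is the set of maxima of $H$ for generic one-dimensional spin glasses and for the two-dimensional ferromagnet. They also gave counterexamples. These depend on exact coincidences among the couplings, which left room for the hope that the algorithm is correct for spin glasses with continuous disorder.

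The same chain has since appeared in game theory, where Alós-Ferrer and Netzer [3] observed that it need not maximize a potential. It has also appeared in the design of Ising machines, under the name $\varepsilon$-SCA. Fukushima-Kimura, Kamijima, Kawamura and Sakai [9] found that it clearly outperforms sequential annealing on a Sherrington–Kirkpatrick (SK) instance with 100 sites, and pointed out the lack of a convergence theory. Such a theory exists for two other parallel schemes [10]. One of them is reversible, and the other has the same transition costs as the sequential chain. Trouvé's chain has neither property.

In this paper we solve the problem, to leading order in $n$, for the SK model with standard Gaussian couplings and no external field. The *stability* of a site is the product of its spin and its local field, and $H$ is half the sum of the stabilities. We prove that the algorithm maximizes their lower edge instead. In every configuration of the limiting support, all but $o(n)$ stabilities are at least $(\gamma_*-o(1))\sqrt n$, where $\gamma_*\approx0.3513$ is the largest value possible. This determines the empirical law of the stabilities, and it determines the energy, which is about $82\%$ of the maximum. That is less than one gets by rounding the top eigenvector of the coupling matrix [2].

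The reason is that simultaneous updates allow a perpetual motion. A group of unstable spins can oscillate forever at zero temperature, and the field it produces can be used to flip other spins. We show that a suitable system of $O(\sqrt n)$ spins, once started, can carry the configuration close to any target at no further cost. Only the cost of starting it matters. If the stabilities have their lower edge at $\gamma\sqrt n$, this cost is asymptotically
$$(2\pi/9)^{1/4}\,\gamma^{5/2}\,n^{5/4}/\sqrt{\log n},$$
whatever the energy. Lemmas 2 and 3 give the precise statements, and their proofs are the main work of the paper.

Configurations with uniformly large stabilities have been studied for their own sake. The threshold $\gamma_*$ was predicted by Treves and Amit [14]. It was established by Minzer, Sah and Sawhney [12] for $\pm1$ couplings, and by Dandi, Gamarnik and Zdeborová [5] for general couplings with $o(n)$ exceptional sites. The paper [5] also studies the energies of these configurations. Huang and Sellke [11] give evidence that they are hard to find. Sellke [13] used them as bottlenecks for the sequential chain, whose barriers are of the larger order $n^{3/2}$. We use one computer-assisted inequality from [12], stated as (15) below, together with their numerical value of $\gamma_*$. Lemmas 2 and 3 do not depend on either.

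Section 2 contains the definitions. In Section 3 we state the theorems and reduce them to three lemmas, which are proved in Sections 4, 5 and 6.

A practical remark is in order. Our results describe the limit of slow cooling at fixed $n$. The paths that we construct are extremely long, so the theorems say nothing about the fast schedules used in [9].

## 2. The partially parallel Gibbs sampler.

Let $\Lambda=\{1,\dots,n\}$ and $\Omega=\{-1,+1\}^\Lambda$, with the Hamming distance. Let $J$ be a symmetric matrix with zero diagonal whose entries $J_{xy}$, $x<y$, are independent standard Gaussians. The energy, the local fields and the stabilities are
$$H(\eta)=\sum_{x<y}J_{xy}\eta(x)\eta(y),\qquad F_x(\eta)=\sum_yJ_{xy}\eta(y),\qquad h_x(\eta)=\eta(x)F_x(\eta).$$

In one step of the sampler each site is selected independently with probability $\tau\in(0,1)$. The selected spins are resampled simultaneously from the local characteristics of the measure proportional to $e^{\beta H}$. So the spins flip independently, with probabilities $\tau/(1+e^{2\beta h_x(\eta)})$.

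We write $Q_{\tau,\beta}$ for the transition matrix, $\mu_{\tau,\beta}$ for the invariant measure, and $t_{\rm mix}(\tau,\beta)$ for the worst case mixing time to total variation distance $1/4$. Trouvé proved that $\mu_{\tau,\infty}=\lim_{\beta\to\infty}\mu_{\tau,\beta}$ exists. He also proved that it is the limit law of the annealed chain if $\beta_t\uparrow\infty$ and $\beta_t\le C\log t$, for a suitable $C$ depending on $H$ and $\tau$ (see [7], Theorem 1).

The *cost* of a transition is
$$V(\eta,\xi)=2\sum_{x:\ \xi(x)\ne\eta(x)}h_x(\eta)^+ .$$
The cost of a path is the sum of the costs of its steps, and a path of cost zero is called *free*. Clearly
$$\min(\tau/2,1-\tau)^n\,e^{-\beta V(\eta,\xi)}\le Q_{\tau,\beta}(\eta,\xi)\le e^{-\beta V(\eta,\xi)}.\tag{1}$$
By the tree formula ([8], Chapter 6, Lemma 3.1), there is a function $U\ge0$, depending only on $V$, such that $\mu_{\tau,\beta}(\eta)e^{\beta U(\eta)}$ stays bounded away from $0$ and $\infty$ as $\beta\to\infty$. It is called the *virtual energy*. We have $U(-\eta)=U(\eta)$ and
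$$\operatorname{supp}\mu_{\tau,\infty}=\{\eta:U(\eta)=0\}.$$

The following example contains the germ of Section 5. Take two spins joined by a bond much stronger than all other fields acting on them, and suppose that the bond is violated. Both stabilities are negative, so flipping both spins is free. Afterwards the bond is still violated, and the move can be repeated indefinitely.

From now on "w.h.p." means with probability over $J$ tending to one as $n\to\infty$. Norms are Euclidean or operator norms, and $n$ is always large. We set
$$c=\sqrt{2/\pi}=E|J_{12}|,\qquad\theta=\sqrt{\tfrac12\log n},\qquad a_n=\frac{n^{5/4}}{\theta\sqrt{3c}}=\Big(\frac{2\pi}9\Big)^{1/4}\frac{n^{5/4}}{\sqrt{\log n}}.$$
The letters $C$ and $c_1$ denote positive constants that do not depend on $n$ and may change from line to line.

**LEMMA 1.** *The following hold w.h.p.*

(a) *$\|J\|\le3\sqrt n$ and $\max|J_{xy}|\le\log n$. Given $\alpha>0$, if $a>0$ is a small enough constant, then $\|J_{A\times A}\|\le\alpha\sqrt n$ for all $|A|\le an$.*

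(b) *For every $A$ with $|A|\le\sqrt n\log n$ and every $s\in\{\pm1\}^A$, all but at most $n^{1/4}$ sites $y$ are such that*
$$\sum_{x\in A}|J_{xy}|,\qquad\sum_{x\in A}J_{xy}^2,\qquad\sum_{x\in A}J_{xy}s(x)$$
*are within $n^{0.45}$ of $c|A|$, $|A|$ and $0$, respectively.*

(c) *For every such $A$ and every $e\in\mathbb R^A$, $\ \sum_{y\notin A}|\sum_{x\in A}e_xJ_{xy}|\ge n\|e\|/2$.*

PROOF. The first two bounds in (a) are standard. The third follows from $P(\|J_{A\times A}\|>C|A|^{1/2}+t)\le2e^{-t^2/4}$ and a union bound.

For (b), let $B$ be a set of $\lceil n^{1/4}\rceil$ offending sites. Replacing $A$ by $A\setminus B$ changes the sums by $o(n^{0.45})$ and makes them independent for different $y\in B$. By Bernstein's inequality, the probability of a deviation of $n^{0.45}/2$ at every $y\in B$ is at most $\exp(-c_1n^{0.65}/\log n)$. There are only $\exp(O(\sqrt n\log^2n))$ triples $(A,B,s)$.

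In (c), for fixed $A$ and a fixed unit vector $e$, the sum exceeds $0.7n$ except with probability $e^{-c_1n}$. Take a union bound over $A$ and over a $1/20$-net of the sphere. By (a), passing from the net to the sphere loses at most $0.15n$. $\square$

We always work on the event described in Lemma 1. In particular $\sum_xh_x(\eta)^2\le9n^2$ for every $\eta$.

## 3. Limiting support for the Sherrington–Kirkpatrick model.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$s(\gamma)=\log2+\max_{\lambda\in\mathbb R}\big[\log\Phi(\lambda-\gamma)-\lambda^2/2\big].$$
This function is strictly decreasing. Its zero is $\gamma_*=0.351318\ldots$, which is $\sqrt2$ times the constant in Definition 1.2 of [12]. The maximizer $\lambda_*$ at $\gamma_*$ is the unique solution of
$$\lambda_*=\varphi(\lambda_*-\gamma_*)/\Phi(\lambda_*-\gamma_*).\tag{2}$$
Substitution shows that $0.629<\lambda_*<0.630$. Let $\nu_*$ be the law $N(\lambda_*,1)$ conditioned on $[\gamma_*,\infty)$. By (2), its mean is $2\lambda_*$. Let $\nu_\eta$ be the empirical law of the numbers $h_x(\eta)/\sqrt n$, and let $d$ be the Prokhorov distance.

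**THEOREM 1.** *Fix $\varepsilon>0$. W.h.p., for every $\tau\in(0,1)$, every $\eta\in\operatorname{supp}\mu_{\tau,\infty}$ has $h_x(\eta)\ge(\gamma_*-\varepsilon)\sqrt n$ at all but at most $\varepsilon n$ sites, and satisfies*
$$d(\nu_\eta,\nu_*)\le\varepsilon,\qquad|n^{-3/2}H(\eta)-\lambda_*|\le\varepsilon.\tag{3}$$

For comparison, $n^{-3/2}\max H$ converges to the Parisi constant [4]. Its numerical value is about $0.763$, and it is rigorously at least $2/\pi>0.636$ by [2]. Hence the algorithm loses a positive fraction of the optimum.

Call $\eta$ *$\gamma$-gapped* if $h_x(\eta)\ge\gamma\sqrt n$ at all but at most $n^{1/4}$ sites. Call it *$(\gamma,\delta)$-soft* if $h_x(\eta)\le\gamma\sqrt n$ at $\delta n$ sites or more.

**THEOREM 2.** *Fix $\gamma\in(0,\gamma_*)$ and $\delta,\varepsilon\in(0,1)$. The following hold w.h.p.*

(i) *Every $(\gamma,\delta)$-soft $\eta$ has $U(\eta)\ge(\gamma_*^{5/2}-\gamma^{5/2}-\varepsilon)a_n$.*

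(ii) *Every $\gamma$-gapped $\eta$ has $U(\eta)\le(\gamma_*^{5/2}-\gamma^{5/2}+\varepsilon)a_n$.*

(iii) *For every $\tau\in(0,1)$, all limit points of $\beta^{-1}\log t_{\rm mix}(\tau,\beta)$ as $\beta\to\infty$ lie within $\varepsilon a_n$ of $\gamma_*^{5/2}a_n$.*

Both theorems follow from the next three lemmas.

**LEMMA 2.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. W.h.p., every path that starts at a $\gamma$-gapped configuration and ends at distance more than $n^{0.9}$ from it costs at least $(\gamma^{5/2}-\varepsilon)a_n$.*

**LEMMA 3.** *Fix $\gamma,\delta\in(0,1]$ and $\varepsilon>0$. W.h.p., for every $(\gamma,\delta)$-soft $\sigma$ and every $\xi\in\Omega$, there is a path of cost at most $(\gamma^{5/2}+\varepsilon)a_n$ from $\sigma$ to a configuration within distance $\varepsilon n$ of $\xi$.*

**LEMMA 4.** (a) *If $\gamma<\gamma_*$, then w.h.p. a $\gamma$-gapped configuration exists.*

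(b) *If $\gamma>\gamma_*$, there is $\delta>0$ such that w.h.p. every configuration is $(\gamma,\delta)$-soft.*

(c) *Given $\varepsilon>0$, if $\delta>0$ is small enough, then w.h.p. every configuration that is not $(\gamma_*-\delta,\delta)$-soft satisfies (3).*

PROOF OF THEOREM 2. We use a radius–coradius comparison, in the manner of Ellison [6]. Fix $\gamma_1,\gamma_2\in(0,1]$ and let $\xi$ be $\gamma_1$-gapped. Let $Z$ be the set of configurations that agree with $\xi$ off its exceptional sites. By Lemma 1(a), each $\xi'\in Z$ has stabilities at least $(\gamma_1-o(1))\sqrt n$ off those sites. Take $a<1/4$ as in Lemma 1(a) with $\alpha=\gamma_1/4$, and let $B$ be the ball of radius $an$ around $\xi$.

From every $\eta\in B$ there is a free path to $Z$ inside $B$. Indeed, let $\xi'\in Z$ agree with $\eta$ on the exceptional sites, and let $A$ be the set where $\eta\ne\xi'$. If $A\neq\emptyset$, then, as in [13],
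$$\sum_{x\in A}h_x(\eta)=-\sum_{x\in A}h_x(\xi')+2\sum_{x,y\in A}J_{xy}\xi'(x)\xi'(y)<0 .$$
So some spin of $A$ can be flipped for free, and we iterate.

By Lemma 2, every path from $Z$ to $B^c$ costs at least $D=(\gamma_1^{5/2}-\varepsilon)a_n$. We claim that, with $J$ and $\tau$ fixed and $\beta\to\infty$,
$$\max_{\xi'\in Z}P_{\xi'}(\text{the chain leaves }B\text{ before returning to }Z)\le e^{-\beta D+o(\beta)}.\tag{4}$$
Because of the free paths, the probability of staying in $B\setminus Z$ for $\beta^2$ steps is exponentially small in $\beta^2$. A trajectory that leaves $B$ sooner performs, at increasing times, the transitions of a self-avoiding path from $Z$ to $B^c$. The number of choices of this path and these times is polynomial in $\beta$. By (1), each choice has probability at most $e^{-\beta D}$. This proves (4).

Now let $\sigma$ be $(\gamma_2,\delta)$-soft. Replacing $\sigma$ by $-\sigma$ if necessary, assume that $\sigma\notin B$. Lemma 3 and the free paths in $B$ give a path from $\sigma$ to $Z$ of cost at most $I=(\gamma_2^{5/2}+\varepsilon)a_n$, which we may take self-avoiding. Write $T$ for first hitting times after time $0$. Stationarity of the chain watched on $Z\cup\{\sigma\}$ gives
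$$\mu_{\tau,\beta}(\sigma)P_\sigma(T_Z<T_\sigma)=\sum_{\xi'\in Z}\mu_{\tau,\beta}(\xi')P_{\xi'}(T_\sigma<T_Z).$$
By (1) and (4), $U(\sigma)+I\ge\min_ZU+D$. For $\xi'\in Z$ we also have $U(\xi)\le U(\xi')+V(\xi',\xi)$, and $V(\xi',\xi)\le6n^{9/8}=o(a_n)$ by Cauchy–Schwarz. Therefore
$$U(\sigma)-U(\xi)\ge(\gamma_1^{5/2}-\gamma_2^{5/2}-3\varepsilon)a_n.\tag{5}$$

Since $\varepsilon$ is arbitrary, (i) follows from (5) with $\gamma_2=\gamma$ and $\gamma_1$ slightly below $\gamma_*$, by Lemma 4(a). For (ii), take $\gamma_1=\gamma$, $\gamma_2$ slightly above $\gamma_*$ and $\sigma$ with $U(\sigma)=0$, and use Lemma 4(b).

For (iii), take $\gamma_1<\gamma_*<\gamma_2$, both close to $\gamma_*$. By symmetry $\mu_{\tau,\beta}(B)\le1/2$. By (4), the chain started at $\xi$ leaves $B$ by time $t$ with probability at most $te^{-\beta D+o(\beta)}$. This gives the lower bound.

In the other direction, by Lemma 4(b) every $\eta$ is joined to $\xi$ by a path of cost at most $I+6n^{9/8}$. Erasing loops and then waiting at $\xi$, we can give all these paths length $2^n$. Then (1) and Doeblin's criterion give the upper bound. $\square$

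PROOF OF THEOREM 1. Choose $\delta<\min(\varepsilon,\gamma_*)$ as in Lemma 4(c). By Theorem 2(i), w.h.p. $U>0$ on all $(\gamma_*-\delta,\delta)$-soft configurations. So none of them lies in the limiting support. $\square$

## 4. The cost of leaving a gapped configuration.

PROOF OF LEMMA 2. Fix $\varepsilon\in(0,\gamma/2)$ and put $m=\lfloor(\gamma-2\varepsilon)\sqrt n/c\rfloor$. Let $(\eta_t)$ be a path as in the lemma, with $\eta_0=\sigma$ and cost $\mathcal V$. Since $\varepsilon$ is arbitrary, it suffices to prove
$$\mathcal V\ge(1-\varepsilon)\frac{(cm)^{5/2}}{\theta\sqrt{3c}}.\tag{6}$$
We may assume that $\mathcal V\le a_n$. Constants in this section may depend on $\varepsilon$ and $\gamma$.

*Departures.* Let $A_t=\{x:\eta_t(x)\ne\sigma(x)\}$ and $K(y,A)=\sum_{x\in A}\sigma(x)\sigma(y)J_{xy}$. A site $y$ *departs* at time $t$ if $y\in A_{t+1}\setminus A_t$. Its stability at that time is
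$$h_y(\eta_t)=h_y(\sigma)-2K(y,A_t).$$
The departure is *cheap* if this number is less than $\varepsilon\sqrt n$, and *dear* otherwise. The number of dear departures is at most
$$N=\lceil a_n/(2\varepsilon\sqrt n)\rceil\asymp n^{3/4}/\theta.$$

Since $n^{0.9}>N+m$, at least $m$ sites make a cheap departure. Let $x_1,\dots,x_m$ be the first $m$ to do so, with ties broken arbitrarily. Let $t_1\le\dots\le t_m$ be the times of their first cheap departures. For $t\le t_m$ put
$$r(t)=\#\{j:t_j<t\},\qquad X_r=\{x_1,\dots,x_r\},\qquad S_t=A_t\setminus X_{r(t)}.$$
Note that $r(t_j)<j$.

A site can enter $S_t$ only by a dear departure. So the evolution of $S_t$ up to time $t_m$ is described by a list of at most $2N$ insertions and deletions, with simultaneous ones ordered arbitrarily. Each $S_t$ corresponds to a position in this list.

For $A\subset X_r$ and $r'\ge r$ we have $2K(y,A)\le\sum_{x\in X_{r'}}|J_{xy}|+K(y,X_{r'})$. Apply Lemma 1(b) with $r'=m$ and with all smaller multiples $r'$ of $\lceil n^{0.45}\rceil$. We find that all but $O(n^{0.3})$ sites $y$ satisfy $2K(y,A)\le cr+\varepsilon\sqrt n$ for all $r\le m$ and all $A\subset X_r$.

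Call $y$ *regular* if it has this property and $h_y(\sigma)\ge\gamma\sqrt n$. If a regular site $y$ departs at time $t\le t_m$, then
$$h_y(\eta_t)\ge c\,(m-r(t))+\varepsilon\sqrt n-2K(y,S_t).\tag{7}$$
In particular $2K(x_j,S_{t_j})\ge c(m-j)$ when $x_j$ is regular. Put $w_j=m-j$ for these $j$, and $w_j=0$ for the others. Then $\|w\|\le m^{3/2}$ and
$$W:=\sum_jw_jK(x_j,S_{t_j})\ge\Big(\frac c6-o(1)\Big)m^3.\tag{8}$$
We will bound $W$ from above in terms of $\mathcal V$.

*A crude bound.* Twice below we meet a linear form in $J$ that is determined by the following data: the list, at most $N$ further sites with a position in the list and a binary mark attached to each, and the values of $\sigma$ on all the sites involved. There are at most $\exp(CN\log n)$ possible data. By a Gaussian union bound, w.h.p.
$$\text{each such form is at most }C\sqrt{N\log n}\ \text{ times its standard deviation.}\tag{9}$$
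Here the standard deviation is computed with the data held fixed.

Suppose that $k\le N$ distinct sites $y_i$ satisfy $2K(y_i,S_{u_i})>\varepsilon\sqrt n$ at some times $u_i\le t_m$. The form $\sum_iK(y_i,S_{u_i})$ has variance at most $2kN$, because each coupling occurs in it at most twice. Thus (9) gives $k\le CN^2\log n/n\le C\sqrt n$.

Let $\mathcal D$ be the set of sites outside $X_m$ that depart before time $t_m$. For $y\in\mathcal D$, let $r_y$ be the value of $r(t)$ at the first departure of $y$. By (7) and the bound on $k$, this departure costs at least $2c(m-r_y)$, with $O(\sqrt n)$ exceptions. Hence
$$\sum_{y\in\mathcal D}(m-r_y)\le\frac{\mathcal V}{2c}+O(n).\tag{10}$$

*The sharp bound.* Fix a large integer $M$, and mark the positions in the list that are multiples of $\lceil2N/M\rceil$. Let $S_j'$ be the set reached at the last mark at or before the position of $S_{t_j}$, with the sites of $X_m$ removed. Then $S_j'$ is constant on each of at most $M+1$ intervals of values of $j$, and $|S_j'\triangle S_{t_j}|\le3N/M$.

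Put $W'=\sum_jw_jK(x_j,S'_j)$. The form $W-W'$ has variance at most $6N\|w\|^2/M$. So (9) gives
$$W-W'\le Cm^3/\sqrt M,\tag{11}$$
with $C$ independent of $M$.

Let $\mathcal W$ be the set of nonzero restrictions of $w$ to unions of these intervals. For $y\notin X_m$ put
$$Y_y=\max_{v\in\mathcal W}\ \|v\|^{-1}\Big|\sum_jv_j\sigma(x_j)J_{x_jy}\Big|.$$
There are $\exp(O(\sqrt n\log n))$ choices of the $x_j$, their spins, $w$ and the intervals. For each fixed choice the $Y_y$ are independent, with $P(Y_y>t)\le2^{M+1}e^{-t^2/2}$. Since $e^{-\theta^2/2}=n^{-1/4}$,
$$E\exp\big((Y_y-\theta)^+\big)\le1+2^{M+1}n^{-1/4}/(\theta-1).$$
Markov's inequality and a union bound show that w.h.p. $\sum_y(Y_y-\theta)^+\le n^{3/4}/\sqrt\theta$ for all choices.

The vector $w^y=(w_j\mathbf 1\{y\in S_j'\})_j$ is zero or belongs to $\mathcal W$. Therefore
$$W'\le\sum_{y\in\mathcal D}\|w^y\|\,Y_y\le\theta\sum_{y\in\mathcal D}\|w^y\|+o(m^3).$$
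If $y\in S_j'$, then $y$ departed before time $t_j$, so $j>r_y$. It follows that
$$\|w^y\|^2\le\sum_{j>r_y}(m-j)^2\le\frac{(m-r_y)^3}3\le\frac m3(m-r_y)^2.$$
Combining this with (8), (10) and (11), we get
$$\frac{c\,m^3}6\le\theta\sqrt{\frac m3}\,\frac{\mathcal V}{2c}+\Big(\frac C{\sqrt M}+o(1)\Big)m^3.$$
For $M$ large this gives (6). $\square$

## 5. Construction of an optimal path.

In this section we prove Lemma 3. The whole cost of the path is paid in its first step.

*Choice of sites.* Let $\sigma$ be $(\gamma,\delta)$-soft. If at least $\delta n/2$ sites have $0\le h_x(\sigma)\le\gamma\sqrt n$, put $p=g=\gamma$. Otherwise at least $\delta n/2$ stabilities are negative, and we put $p=0$ and $g=10$.

Recall that $\sum_xh_x^2\le9n^2$ for both $\sigma$ and $\xi$. So in either case there are disjoint sets $C_1,C_2,C_3$, each of size $\lfloor\delta n/7\rfloor$, such that
$$|F_x(\sigma)|\le g\sqrt n\ \text{ and }\ |F_x(\xi)|\le n^{0.6}\ \text{ on }C_1\cup C_2,\qquad h_y(\sigma)\le p\sqrt n\ \text{ on }C_3 .$$

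Fix $\varepsilon\in(0,0.1)$. Constants may depend on $\varepsilon$ and $\delta$ unless we say otherwise. Set
$$\omega=\log\log n,\qquad\ell=\lfloor\varepsilon\sqrt n\rfloor,\qquad u=\lceil\ell/\omega\rceil,\qquad L=\lceil600/\varepsilon^2\rceil,\qquad\rho_k=(1-\varepsilon)ck\ell.$$

We will use disjoint sets $O,O'$ of size $u$ and $R_1,\dots,R_L$ of size $\ell$. Their union is $X$, and now $m=|X|=O(\sqrt n)$. The sets $O$ and $O'$ play the roles of the two spins in the example of Section 2. Their oscillation controls $R_1$, and $R_{\le k}=R_1\cup\dots\cup R_k$ controls $R_{k+1}$.

Let $v\in\mathbb R^X$ be obtained by normalizing to unit length the vector that equals $1$ on $O'$, $u/(4\ell)$ on $R_1$ and $0$ elsewhere. Write $J_y=(J_{xy})_{x\in X}$.

**LEMMA 5.** *W.h.p., for every $\sigma$ and all disjoint $C_1,C_2,C_3$ of size $\lfloor\delta n/7\rfloor$, the sets $O,O',R_1,\dots,R_L$ can be chosen in $C_1\cup C_2$ so that:*

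(a) *$J_{X\times X}=vz^{\mathsf T}+zv^{\mathsf T}+J^\circ$, where $z_y\in[\theta,2\theta]$ on $O$, $z=0$ off $O$, and $\|J^\circ\|\le\omega n^{1/4}$;*

(b) *for each unit vector $e\in\mathbb R^X$, at least $n^{3/4}$ sites $y\in C_3$ satisfy $\sigma(y)\langle J_y,e\rangle\ge(1-\varepsilon)\theta$ and $\|J_y\|^2\le2m$.*

PROOF. Fix $\sigma,C_1,C_2,C_3$, for which there are at most $8^n$ choices. We make $\lfloor|C_1|/m\rfloor\ge c_1\sqrt n$ successive trials, with disjoint sets $X$.

In each trial, take $O',R_1,\dots,R_L$ from the unused part of $C_1$ by a fixed rule. Reveal $z_y=\sum_{x\in O'\cup R_1}v_xJ_{xy}$ for the unused sites $y$ of $C_2$, which make up at least half of $C_2$. Let $O$ consist of the first $u$ of them with $z_y\in[\theta,2\theta]$, and set $z=0$ off $O$. Then reveal $J_{X\times X}$ and $J_{X\times C_3}$.

Each coupling examined in a trial has an endpoint in that trial's set $X$, and no endpoint in an earlier one. So it is independent of the earlier trials.

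Each $z_y$ falls in $[\theta,2\theta]$ with probability at least $n^{-1/3}$. Hence $O$ can be formed except with probability $\exp(-c_1n^{2/3})$. The matrix $J^\circ$ is obtained from $J_{X\times X}$ by projecting the columns of the block $(X\setminus O)\times O$ onto $v^\perp$, and doing the same to the transposed block. Given $O$ and $z$, its blocks are therefore unconditioned Gaussian matrices or projections of such matrices. So $\|J^\circ\|>\omega n^{1/4}$ has probability at most $\exp(-c_1\omega^2\sqrt n)$.

For a fixed unit vector $e$, each $y\in C_3$ independently satisfies $\sigma(y)\langle J_y,e\rangle\ge(1-\varepsilon/2)\theta$ and $\|J_y\|^2\le2m$ with probability at least $n^{-1/4+\varepsilon/8}$. The probability that fewer than $n^{3/4}$ sites do so is at most $\exp(-n^{3/4})$. A union bound over a $1/n$-net of the sphere, which has $\exp(O(\sqrt n\log n))$ points, gives (b).

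Thus each trial fails with conditional probability at most $\exp(-c_1\omega^2\sqrt n)$. All of them fail with probability at most $\exp(-c_1\omega^2n)=o(8^{-n})$. $\square$

Fix such sets. The rest of the section is deterministic.

*Control of single spins.* For $x\in\Lambda$ let $b_x(\eta)=\sum_{y\notin X}J_{xy}\eta(y)$, and let $b(\eta)=(b_x(\eta))_{x\in X}$. Define $b^*\in\mathbb R^X$ as follows. On $O\cup O'$ it is zero. For $x\in R_k$, $b_x^*$ is the point of $[-\rho_{k-1},\rho_{k-1}]$ nearest to $F_x(\sigma)$. In particular $b^*=0$ on $R_1$.

A configuration $\eta$ is *tuned* if $\|b(\eta)-b^*\|\le\omega\sqrt n$. This depends only on the spins outside $X$. It is *live*, with phase $s=\pm1$, if at least $0.9u$ spins of $O'$ equal $s$ and at least $0.9u$ spins of $O$ equal $-s$.

A site is *typical* if the first two estimates of Lemma 1(b) hold for it with $A=X$ and with each $A=R_{\le k}$. All but $O(n^{1/4})$ sites are typical.

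**LEMMA 6.** *Let $\eta$ be tuned and live, and let $y\notin X$ be typical with $|b_y(\eta)|\le\rho_L$. Then there is a free path from $\eta$ to a live configuration which, outside $X$, differs from $\eta$ exactly at $y$.*

PROOF. Let $X_k=O\cup O'\cup R_{\le k}$. We prove two statements for $k=1,\dots,L$. Both concern an arbitrary tuned and live starting point $\eta$.

$(A_k)$ For every $\zeta\in\{\pm1\}^{R_{\le k}}$ there is a free path that changes only spins of $X_k$ and ends in a live configuration. This configuration differs from $\zeta$ at no more than $u$ sites of each of $R_1,\dots,R_k$.

$(B_k)$ Let $y\notin X_k$ be typical, with $|\sum_{x\notin X_k}J_{xy}\eta(x)|\le\rho_k+\omega^2n^{1/4}$. Then there is a free path that flips $y$, otherwise changes only spins of $X_k$, and ends in a live configuration.

The lemma follows from $(B_L)$. We will use the fact that a vector of norm $O(\omega\sqrt n)$ has only $O(\sqrt n/\omega^2)=o(u)$ coordinates of absolute value larger than $\omega^2n^{1/4}$.

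*Proof of $(A_1)$.* For $x\in X_1$,
$$F_x(\eta)=v_x\langle z,\eta\rangle+z_x\langle v,\eta\rangle+\big(J^\circ\eta+b(\eta)-b^*\big)_x.\tag{12}$$
If the phase is $s$, then $s\langle v,\eta\rangle\ge(0.8u-u/4)/\sqrt{2u}\ge\sqrt u/3$ and $-s\langle z,\eta\rangle\ge0.7\,\theta u$. Moreover $v_x\ge\sqrt u/(6\ell)$ on $O'\cup R_1$.

So the sum of the first two terms in (12) has sign $s$ on $O$ and sign $-s$ on $O'\cup R_1$. Its absolute value is at least $c_1\theta\omega^{-3/2}n^{1/4}$, which exceeds $\omega^2n^{1/4}$. The last term is a coordinate of a vector of norm $O(\omega\sqrt n)$. Hence $F_x(\eta)$ has the stated sign at all but $o(u)$ sites of $X_1$.

In one free step, align with their fields all the nonexceptional spins of $O\cup O'$, and those nonexceptional spins of $R_1$ for which $\zeta(x)=-s$. The result is live with phase $-s$. A second step of the same kind treats the sites with $\zeta(x)=s$.

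*$(A_k)$ implies $(B_k)$.* Apply $(A_k)$ with $\zeta(x)=-\eta(y)\operatorname{sgn}J_{xy}$. The sites of $O\cup O'$ and the sites where $\zeta$ is missed number at most $(L+2)u$. By Cauchy–Schwarz, they affect the field at $y$ by at most $2\sqrt{2m(L+2)u}=o(\sqrt n)$. So the stability of $y$ is now at most $\rho_k-ck\ell+o(\sqrt n)<0$, and we flip $y$.

*$(A_k)$ and $(B_k)$ imply $(A_{k+1})$.* For $y\in R_{k+1}$,
$$\sum_{x\notin X_k}J_{xy}\eta(x)=b^*_y+\Big(b_y(\eta)-b_y^*+\sum_{x\in X\setminus X_k}J^\circ_{xy}\eta(x)\Big).$$
Here $|b_y^*|\le\rho_k$, and the brackets form a vector of norm $O(\omega\sqrt n)$. So in any tuned and live configuration, $(B_k)$ applies to all but $o(u)$ sites of $R_{k+1}$.

As long as more than $u$ spins of $R_{k+1}$ differ from $\zeta$, we can therefore correct one of them without changing the other spins of $R_{k+1}$. When this is finished, we apply $(A_k)$ once more. $\square$

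PROOF OF LEMMA 3. *The first step.* By Lemma 5(a), $\|J_{X\times X}\|\sqrt m=O(\theta\sqrt n)$. So for every $\eta$, the vector $b(\eta)$ is within $O(\theta\sqrt n)$ of $(F_x(\eta))_{x\in X}$. Also
$$\sum_{x\in X}(F_x(\sigma)-b_x^*)^2\le(2u+\ell)g^2n+\int_0^\infty\big[(g\sqrt n-(1-\varepsilon)ct)^+\big]^2dt.$$
Hence, with an absolute constant $C_0$,
$$\|b(\sigma)-b^*\|\le\Big(\frac{g^{3/2}}{\sqrt{3c}}+C_0\sqrt\varepsilon\Big)n^{3/4}.\tag{13}$$

We select a set $S\subset C_3$ by greedy vector balancing, starting from $e=b(\sigma)-b^*$. While $\|e\|>m$, add to $S$ a new site $y$ given by Lemma 5(b) for the direction of $e$, and replace $e$ by $e-2\sigma(y)J_y$. Since
$$\|e-2\sigma(y)J_y\|^2\le\|e\|^2-4(1-\varepsilon)\theta\|e\|+8m,$$
each addition lowers $\|e\|$ by at least $2(1-\varepsilon)\theta-4$. By (13), the procedure ends after $O(n^{3/4}/\theta)$ additions, so a new site is always available.

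In a single step, flip the spins of $S$, set $O'$ to $+1$ and set $O$ to $-1$. The result is live and satisfies $\|b-b^*\|\le m$. By (13), the cost is at most
$$2p\sqrt n\,|S|+4ug\sqrt n\le\big(pg^{3/2}+C_0'\sqrt\varepsilon\big)a_n\le\big(\gamma^{5/2}+C_0'\sqrt\varepsilon\big)a_n,$$
with $C_0'$ absolute. Since $\varepsilon$ is arbitrary, it remains to continue by a free path to within distance $\varepsilon n$ of $\xi$.

*The free part.* We must approach $\xi$ while staying tuned. Let $n'=n-m$ and $M(\eta)=\sum_{y\notin X}\xi(y)\eta(y)$. For a moving target $q$, put
$$e=b^*-b(\eta),\qquad t=(q-M(\eta))^+,\qquad\Delta=\sqrt{\|e\|^2+t^2}.$$
Start with $q=M(\eta)$, so that $\Delta\le m$. Repeat the following until $q>(1-\varepsilon)n'$. If $\Delta\le\omega\sqrt n/2$, increase $q$ by one. Otherwise, use Lemma 6 to flip a spin outside $X$ so that $\Delta^2$ drops by at least one.

Suppose that such a spin always exists. Then $\Delta\le\omega\sqrt n/2+1$ throughout, so the configuration stays tuned. The procedure terminates with $M(\eta)\ge(1-\varepsilon)n'-\omega\sqrt n$, and then $\eta$ is within distance $\varepsilon n$ of $\xi$.

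To find the spin, let $G_y=\langle J_y,e\rangle+t\xi(y)$ for $y\notin X$. Flipping a typical $y$ increases $\Delta^2$ by at most
$$4\eta(y)G_y+8m+4.\tag{14}$$
By the choice of $C_1$ and $C_2$, both $\|b^*\|$ and $\|b(\xi)\|$ are $o(n)$. Therefore
$$\sum_y\eta(y)G_y=\langle b^*-e,e\rangle+tM(\eta)\le o(n)\|e\|+(1-\varepsilon)n't.$$
We also have two lower bounds, the second by Lemma 1(c):
$$\sum_y|G_y|\ge\sum_y\xi(y)G_y\ge n't-o(n)\|e\|,\qquad\sum_y|G_y|\ge\tfrac12n\|e\|-n't.$$
Average these with weights $1-\varepsilon/4$ and $\varepsilon/4$, and subtract the previous display. This gives
$$2\sum_y(\eta(y)G_y)^-\ge\frac\varepsilon2n't+\Big(\frac\varepsilon8-o(1)\Big)n\|e\|\ge\frac{\varepsilon n\Delta}9.$$

Now $\sum_yb_y(\eta)^2\le9n^2$ and $\rho_L\ge400\sqrt n/\varepsilon$. So Lemma 6 applies to all but at most $10n(\varepsilon/400)^2$ sites $y\notin X$. Since $\|G\|\le\sqrt{10n}\,\Delta$, the excluded sites contribute at most $\varepsilon n\Delta/40$ to $\sum_y(\eta(y)G_y)^-$.

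Hence Lemma 6 applies to some $y$ with $\eta(y)G_y\le-\varepsilon\Delta/40$. For this $y$, the quantity (14) is at most $-\varepsilon\omega\sqrt n/20+8m+4\le-1$. $\square$

## 6. The most stable configurations.

The moment computations in this section follow [1], [5] and [12]. We include them because we need Gaussian couplings with far fewer exceptional sites than the $o(n)$ allowed in [5].

PROOF OF LEMMA 4(b) AND (c). For fixed $\eta$, the stabilities have variance $n-1$ and covariance $1$. So $(h_x(\eta)/\sqrt{n-2})_x$ has the law of $(Z_x+Z_0/\sqrt{n-2})_x$, with independent standard Gaussians $Z_0,\dots,Z_n$. By Sanov's theorem and the contraction principle, its empirical measure satisfies a large deviation principle with the good rate function
$$\mathcal I(\nu)=\min_\lambda\big[\lambda^2/2+\mathrm{KL}(\nu\,|\,N(\lambda,1))\big].$$
Let $\mathcal K$ be the compact set $\{\mathcal I\le\log2\}$. A union bound over $\Omega$ shows that, for every $\delta>0$, w.h.p. all the $\nu_\eta$ lie within $\delta$ of $\mathcal K$.

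Let $\nu_{\lambda,\gamma}$ be $N(\lambda,1)$ conditioned on $[\gamma,\infty)$. If $\nu$ is carried by $[\gamma,\infty)$, then
$$\mathrm{KL}(\nu\,|\,N(\lambda,1))=-\log\Phi(\lambda-\gamma)+\mathrm{KL}(\nu\,|\,\nu_{\lambda,\gamma}),$$
and so $\mathcal I(\nu)\ge\log2-s(\gamma)$. Thus $\mathcal K$ contains no such measure when $\gamma>\gamma_*$, and only $\nu_*$ when $\gamma=\gamma_*$.

Part (b) and the first half of (3) now follow by compactness. The second moments of the $\nu_\eta$ are at most $9$, so weak closeness to $\nu_*$ implies closeness of the means. The mean of $\nu_\eta$ is $2n^{-3/2}H(\eta)$, which gives the second half of (3). $\square$

For part (a), let $f_\rho(z)=P(Z\le z,\,Z'\le z)$, where $Z,Z'$ are standard Gaussians with correlation $\rho$. Put
$$\Psi_\rho(\lambda)=\frac{1+\rho}2\log f_\rho(\lambda-\gamma_*)-\frac{\lambda^2}2,$$
and let $\mathrm{Ent}(\rho)$ be the entropy of the distribution $(\frac{1+\rho}2,\frac{1-\rho}2)$. We need the inequality
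$$\log2+\mathrm{Ent}(\rho)+\max\Psi_\rho+\max\Psi_{-\rho}\le0\qquad(|\rho|<1).\tag{15}$$

In the notation of [12], the left side is $\frac12\sup_{\alpha_1,\alpha_2}F_2(\frac{1+\rho}2,\alpha_1,\alpha_2)$ at their critical parameter. So (15) is contained in their Assumption 1.5, which they verify in their Appendix B. For $|\rho|\ge0.01$ that verification is a computer-assisted proof using interval arithmetic. For $|\rho|\le0.01$ it relies on floating point integration (see [12], Section 1.2.3), so we treat that range directly.

PROOF OF (15) FOR $|\rho|\le0.01$. The function $f_\rho$ is log-concave, so $\Psi_\rho''\le-1$ and
$$\max\Psi_\rho\le\Psi_\rho(\lambda_*)+\tfrac12\Psi_\rho'(\lambda_*)^2.$$
Let $z=\lambda_*-\gamma_*\in[0.277,0.279]$ and $p=\Phi(z)\ge0.6$. By (2), $\varphi(z)=p\lambda_*$. Mehler's expansion reads
$$f_\rho(z)=p^2+\varphi(z)^2\big(\rho+z^2\rho^2/2\big)+\sum_{k\ge3}\kappa_k\rho^k,\qquad\kappa_k\ge0,\quad\sum_k\kappa_k\le\tfrac14.$$
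Hence $f_\rho(z)=p^2(1+x_\rho)$ with $|x_\rho-\lambda_*^2\rho|\le0.023\rho^2$. Using $s(\gamma_*)=0$ and $\log(1+x)\le x$, we obtain
$$\Psi_\rho(\lambda_*)+\Psi_{-\rho}(\lambda_*)\le-2\log2+0.42\rho^2.$$

Next, $f_\rho'(z)=2\varphi(z)\Phi\big(z\sqrt{(1-\rho)/(1+\rho)}\big)$, which we write as $2\varphi(z)p(1+y_\rho)$. For $\rho\neq0$, the mean value theorem gives $-y_\rho/\rho\in[0.173,0.177]$, and we have $x_\rho/\rho\in[0.395,0.398]$. Thus
$$|\Psi'_\rho(\lambda_*)|=\lambda_*\Big|\frac{(1+\rho)(1+y_\rho)}{1+x_\rho}-1\Big|\le0.275|\rho|.$$
Since $\mathrm{Ent}(\rho)\le\log2-\rho^2/2$ and $0.42+0.275^2<0.5$, (15) follows. $\square$

PROOF OF LEMMA 4(a). Add to $J$ independent $N(0,2)$ diagonal entries. W.h.p. this changes every stability by at most $\log n$. For the enlarged matrix, let $\mathcal N$ be the number of configurations all of whose stabilities are at least $\gamma_*\sqrt n+1/n$.

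The stabilities of a fixed configuration now have the law of $(\sqrt nZ_x+Z_0)_x$. Restricting to $|Z_0/\sqrt n-\lambda_*|\le1/n$ and using $s(\gamma_*)=0$, we get $E\mathcal N\ge c_1n^{-1/2}$.

Consider two configurations $\eta,\eta'$ that agree exactly on a set $A$ of size $(1+\rho)n/2$, with $|\rho|<1$. Their stabilities are $u_x+v_x$ and $u_x-v_x$. Here $u_x$ is the contribution to $h_x(\eta)$ of the part, $A$ or $A^c$, that contains $x$, and $v_x$ is the contribution of the other part.

The vectors $u|_A$, $u|_{A^c}$ and $v$ are independent. The vector $u|_A$ has the law of $(|A|^{1/2}Z_x+Z_0)_{x\in A}$, and similarly for $A^c$.

Let $v^\circ$ be obtained from $v$ by subtracting its average on each part. A covariance computation shows that $v^\circ$ is independent of $v-v^\circ$. It also shows that $v^\circ$ has the same law as $\tilde v^\circ$, where $\tilde v$ has independent centered Gaussian coordinates, of variance $|A^c|$ on $A$ and $|A|$ on $A^c$.

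Both configurations are counted by $\mathcal N$ exactly when $|v_x|\le u_x-\gamma_*\sqrt n-1/n$ for all $x$. Given $u$, this is a symmetric convex condition on $v$. By Anderson's inequality, replacing $v$ by $v^\circ$ can only increase its probability.

The two averages of $\tilde v$ are independent of $\tilde v^\circ$, and both lie in $[-1/n,1/n]$ with probability at least $c_1n^{-3}$. So the probability that both configurations are counted is at most
$$Cn^3\,P\big(|\tilde v_x|\le u_x-\gamma_*\sqrt n\ \text{ for all }x\big)\le Cn^4\int e^{n\Psi_\rho(\lambda)}d\lambda\int e^{n\Psi_{-\rho}(\lambda)}d\lambda .$$

We have $n\Psi_\rho(\lambda)\le(n-1)\max\Psi_\rho-\lambda^2/2$, and there are at most $\exp\{n(\log2+\mathrm{Ent}(\rho))\}$ pairs with a given $\rho$. Hence (15) gives $E\mathcal N^2\le2E\mathcal N+Cn^5$. By Cauchy–Schwarz, $P(\mathcal N>0)\ge n^{-C}$.

By the Gaussian isoperimetric inequality, w.h.p. the enlarged matrix is within Frobenius distance $\log n$ of a matrix with $\mathcal N>0$. Take a configuration counted for the latter matrix. Its stability vectors for the two matrices differ in norm by at most $\sqrt n\log n$. So only $O(\log^2n)$ of its stabilities with respect to $J$ are below $\gamma\sqrt n$, and it is $\gamma$-gapped. $\square$
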